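# Distribution-Free Error Bounds for Some Interpolating Gaussian Kernel Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian kernel classifiers on $\mathbb R^d$ that fit all training labels, including the wrong ones. Suppose that the separable support vector machine is solved with a logarithmic barrier, and that we stop on the central path at a prescribed relative accuracy. We show that on every separable sample, each example missed by a reference classifier accounts for at most $44\cdot2^d$ leave-one-out errors. There is also an additive term, which for a fixed reference classifier is polylogarithmic in the sample size $n$ and in the inverse accuracy. Hence, for accuracies $\exp(-o(n^{1/d}))$, the limiting expected error is at most $44\cdot2^d$ times the Bayes error under every distribution whose samples can be interpolated. No density, margin or moment condition is needed. With an extra logarithmic factor, the bound extends to all interpolants that are not extremely close to the boundary of the version space, and to the noise-free Gaussian process posterior. The exact maximum margin solution violates our finite sample bound. For $d\ge2$ and each large $n$, there is a distribution on which its error is at least $c/\ln n$, while barrier solutions of polynomial accuracy have error $O((\ln n)^d/n)$.

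## 1 Introduction

With the Gaussian kernel, any labeling of distinct points is separable. The separable support vector machine (SVM) can therefore be run on noisy data without slack variables. The resulting classifier reproduces every wrong label, and we would like to know how much harm this does.

Zhang [22] showed that the expected errors of the separable SVM, summed over sample sizes, are at most the expected squared norm of the last solution. He also noted that the data can be fitted even when the target lies outside the Hilbert space, and he treated that case by introducing slack. Without slack, norm-based bounds such as those of [12, 22] become vacuous on noisy data, because the norm grows at least as $\exp(cn^{1/d})$ [5]. Steinwart [17] proved consistency of the separable SVM when the two classes are a positive distance apart.

The nearest neighbor rule also fits all labels, and much more is known about it. Its limiting error is at most twice the Bayes error [7], for every distribution on $\mathbb R^d$ [19]. The distribution-free statement rests on a deterministic lemma of Stone: a point is the nearest neighbor of at most $2^{O(d)}$ others. Belkin, Ma and Mandal [5] observed that interpolating kernel classifiers tolerate label noise, and conjectured that ideas of this kind are needed to explain it. Such behavior is now called tempered overfitting [13]. It has been proved for shortest programs and for some discrete networks [10, 14]. For Gaussian kernel regression with fixed width, calculations under a Gaussian design ansatz predict unbounded risk instead [13, 15].

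We prove an analogue of Stone's lemma for a Gaussian kernel machine. Take any function $g$ in the Hilbert space and any radius $R$. Let $m$ be the number of examples that lie outside the ball of radius $R$ or have $yg(x)<1$. For the barrier formulation of the SVM with accuracy parameter $\lambda\ge1$, the number of leave-one-out errors is at most

$$44\cdot2^d\,m+O_d\Big(\big(1+R^2+\ln((n+\lambda)\|g\|)\big)^d\Big).$$

The learner does not know $g$ or $R$. The bound involves neither the norm of the learned function nor the distances between oppositely labeled points. It implies a Cover–Hart inequality for every distribution whose samples are separable, and in particular consistency whenever the label is a measurable function of the input. We also show that this behavior is typical of the version space.

The constants are exponential in $d$, and the bounds do not cover the exact maximum margin solution. For the finite sample bound, we prove that the second restriction is necessary: solving the SVM exactly can raise the error from nearly $1/n$ to $c/\ln n$.

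Section 2 proves the approximation bound on which the analysis rests. Section 3 defines the learning formulations, and Section 4 derives their error bounds. Section 5 treats the exact SVM. Section 6 concludes.

## 2 A generic approximation bound

Let $K(x,x')=\exp(-|x-x'|^2/2)$ on $\mathbb R^d$. Other widths reduce to this one by scaling. Let $H$ be the reproducing kernel Hilbert space of $K$, and write $K_x=K(x,\cdot)$.

For $\sigma>0$, the Fock space $\mathcal F_\sigma$ consists of the real power series $F(x)=\sum_\alpha c_\alpha x^\alpha$ for which

$$\|F\|_\sigma^2=\sum_\alpha \alpha!\,\sigma^{-|\alpha|}c_\alpha^2=\Big(\frac\sigma\pi\Big)^d\int_{\mathbb C^d}|F(z)|^2e^{-\sigma|z|^2}dz \tag{1}$$

is finite. We use the following standard facts [3, 18].

- The reproducing kernel of $\mathcal F_\sigma$ is $E^\sigma_x(x')=\exp(\sigma x\cdot x')$.
- Every orthonormal basis $(\phi_j)$ satisfies $\sum_j|\phi_j(z)|^2=e^{\sigma|z|^2}$ for $z\in\mathbb C^d$.
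- Multiplication by $e^{-|\cdot|^2/2}$ is an isometry of $\mathcal F_1$ onto $H$. It takes $E^1_x$ to $e^{|x|^2/2}K_x$.

Let $\mathcal P_k$ be the space of polynomials of degree less than $k$. Its dimension is at most $k^d$. The monomials are orthogonal, so for $\sigma|x|^2\le k$ we have

$$\operatorname{dist}(E^\sigma_x,\mathcal P_k)^2=\sum_{j\ge k}\frac{(\sigma|x|^2)^j}{j!}\le\Big(\frac{e\sigma|x|^2}{k}\Big)^k. \tag{2}$$

The next lemma says that approximation errors can be multiplied while the dimensions only add, up to constant factors. Its first assertion is Aronszajn's product inequality [1]. The trace computation is of a kind familiar from phase space analysis [21].

**Lemma 1.** *Let $\sigma_1,\dots,\sigma_l>0$ have sum one. Then $\|F_1\cdots F_l\|_1\le\prod_j\|F_j\|_{\sigma_j}$. Moreover, for any finite-dimensional subspaces $N_j\subset\mathcal F_{\sigma_j}$, there is a subspace $V\subset\mathcal F_1$ such that*

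$$\dim V\le2\sum_j\sigma_j^{-d}\dim N_j$$

*and, for all $x\in\mathbb R^d$,*

$$\operatorname{dist}(E^1_x,V)^2\le2\prod_j\operatorname{dist}(E_x^{\sigma_j},N_j)^2.$$

*Proof.* The map $E^1_x\mapsto E_x^{\sigma_1}\otimes\cdots\otimes E_x^{\sigma_l}$ preserves inner products. It therefore extends to an isometry $J$ of $\mathcal F_1$ into the tensor product. Its adjoint takes $F_1\otimes\cdots\otimes F_l$ to $F_1\cdots F_l$. This gives the first assertion.

Let $\Pi_j$ be the orthogonal projection onto $N_j$ in the $j$-th tensor factor, and set

$$B=J^*\Big(I-\prod_j(I-\Pi_j)\Big)J.$$

The projections commute, so $0\preceq B\preceq I$ and $B\preceq\sum_jJ^*\Pi_jJ$.

The trace of $J^*\Pi_jJ$ is the sum of $\|J^*b\|_1^2$ over an orthonormal basis of the range of $\Pi_j$. Take a product basis, with $\phi$ running over an orthonormal basis of $N_j$ in the $j$-th factor. Using (1) and summing over the other factors under the integral, we obtain

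$$\operatorname{tr}(J^*\Pi_jJ)=\pi^{-d}\int_{\mathbb C^d}\sum_\phi|\phi(z)|^2e^{(1-\sigma_j)|z|^2}e^{-|z|^2}dz=\sigma_j^{-d}\dim N_j.$$

Let $V$ be spanned by the eigenvectors of $B$ with eigenvalue greater than $1/2$. Then $\dim V\le2\operatorname{tr}B$, and

$$\prod_j\operatorname{dist}(E_x^{\sigma_j},N_j)^2=\langle E^1_x,(I-B)E^1_x\rangle\ge\tfrac12\operatorname{dist}(E^1_x,V)^2.\qquad\blacksquare$$

Now fix a *reference classifier*, by which we mean a function $g\in H$ with $\|g\|\ge1$, together with a radius $R>0$. An example $(x,y)\in\mathbb R^d\times\{\pm1\}$ is *regular* if $|x|\le R$ and $yg(x)\ge1$. Otherwise it is *exceptional*.

For $b>1$, let $\kappa(b)$ be the least positive integer $k$ with $(k/(eR^2))^{k/2}\ge b$. Then

$$eR^2<\kappa(b)\le e^2R^2+2\ln b+1. \tag{3}$$

We also write

$$D(m,k)=11\cdot2^dm+2(d+1)^dk^d.$$

**Theorem 1.** *Let $T\subset\mathbb R^d$ have at most $m$ points, let $0<\eta\le1$, and put $k=\kappa(3\|g\|/\eta)$. There are a subspace $V\subset H$ with $\dim V\le D(m,k)$ and a continuous function $r\ge0$ with the following properties.*

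1. *$K_x\in V$ for all $x\in T$.*
2. *$\operatorname{dist}(K_x,V)\le\eta\,r(x)$ whenever $|x|\le R$.*
3. *For each regular $(x,y)$ there is a $q\in H$ with $\|q\|\le1$ and $yq(x)\ge r(x)$, which vanishes on $T$ and satisfies $y'q(x')\ge0$ for every regular $(x',y')$.*

*Proof.* We work in $\mathcal F_1$. Passing to $H$ multiplies both the distance at $x$ and the function values at $x$ by $e^{-|x|^2/2}$, and we multiply $r(x)$ by the same factor.

Apply Lemma 1 with $\sigma_1=\sigma_2=\sigma=d/(2d+2)$ and $\sigma_3=a=1/(d+1)$. Take

$$N_1=N_2=\operatorname{span}\{E^\sigma_x:x\in T\},\qquad N_3=\mathcal P_k.$$

Since $\sigma^{-d}\le e2^d$ and $4e<11$, we get $\dim V\le D(m,k)$. Define

$$u(x)=\operatorname{dist}(E_x^\sigma,N_1)^2,\qquad r(x)=\frac{2a^{k/2}u(x)}{3\|g\|}.$$

Property 1 holds because $u$ vanishes on $T$. For $|x|\le R$, Lemma 1 and (2) give

$$\operatorname{dist}(E^1_x,V)\le\sqrt2\,u(x)\,a^{k/2}(eR^2/k)^{k/2}\le\eta\,r(x),$$

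which is property 2.

Let $G=e^{|\cdot|^2/2}g$, and let $G_k$ be its part of degree less than $k$. By (2), $|G-G_k|\le\|g\|(eR^2/k)^{k/2}\le1/3$ on the ball of radius $R$. Hence $y'G_k(x')\ge2/3$ for every regular $(x',y')$. By (1), $\|G_k\|_a\le a^{-k/2}\|g\|$.

Fix a regular $(x,y)$. If $u(x)=0$, take $q=0$. Otherwise let $p$ be the normalized projection of $E^\sigma_x$ onto $N_1^\perp$. Then $\|p\|_\sigma=1$, $p$ vanishes on $T$, and $p(x)^2=u(x)$. The function

$$q=a^{k/2}G_k\,p^2/\|g\|$$

has norm at most one by Lemma 1, and satisfies property 3. ∎

The function $r$ can be extremely small, and we never need a lower bound on it. We only use the fact that the approximation error at $x$ is much smaller than the margin that can be gained at $x$ without harming any other example.

## 3 Kernel learning formulations

A sample $(x_1,y_1),\dots,(x_n,y_n)$ is *separable* if no input occurs in it with both labels. Since $K$ is strictly positive definite, the separable SVM

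$$w_n=\arg\min\{\|w\|^2:\ y_iw(x_i)\ge1,\ i=1,\dots,n\} \tag{4}$$

is then well defined. We will use the following form of Lemma 1 of [22]. If $w_*$ is the point of least norm in a closed convex set, and $w$ belongs to that set, then

$$\|w-w_*\|^2\le\|w\|^2-\|w_*\|^2. \tag{5}$$

### 3.1 The barrier formulation

For $\lambda\ge1$, let $(f_{n,\lambda},\gamma)$ minimize

$$\frac12\|f\|^2-\sum_{i=1}^n\ln\big(y_if(x_i)-\gamma\big)-\lambda\ln\gamma \tag{6}$$

over the pairs $(f,\gamma)\in H\times\mathbb R$ for which all logarithms are defined.

The minimizer exists and is unique for every nonempty separable sample. Indeed, we may restrict $f$ to the span of the $K_{x_i}$. On the domain we have $0<\gamma<\|f\|$. The objective is strictly convex, and it tends to infinity at the boundary and as $\|f\|\to\infty$.

**Proposition 1.** *Let $f=f_{n,\lambda}$ and $z_i=y_if(x_i)-\gamma$. Then*

$$f=\sum_i\frac{y_iK_{x_i}}{z_i},\qquad\sum_i\frac1{z_i}=\frac\lambda\gamma,\qquad\|f\|^2=n+\lambda. \tag{7}$$

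*The function $w=f/\gamma$ is feasible for (4), and $\|w\|\le(1+n/\lambda)\|w_n\|$. If $\lambda\ge n$, then*

$$\|w-w_n\|^2\le(3n/\lambda)\|w_n\|^2.$$

*Proof.* The first two identities are the stationarity conditions. They give $\|f\|^2=\sum_i(z_i+\gamma)/z_i=n+\lambda$. Feasibility follows from $z_i>0$. Next,

$$\|f\|\,\|w_n\|\ge\langle f,w_n\rangle\ge\sum_i\frac1{z_i}=\frac\lambda\gamma.$$

This rearranges to the bound on $\|w\|$. The last claim follows from (5). ∎

The function $w$ minimizes $\frac12\|w\|^2-\gamma^{-2}\sum_i\ln(y_iw(x_i)-1)$. Thus it lies on the usual central path of (4), and $\lambda$ specifies the relative accuracy. Every training label is fitted, whatever the value of $\lambda$.

### 3.2 Central classifiers

For a separable sample, let

$$\rho_i=\max\{y_iq(x_i):\ \|q\|\le1,\ y_jq(x_j)\ge0\text{ for all }j\}>0.$$

This is the largest margin that the version space allows at the $i$-th example. For $0<\theta\le1$, we call a nonzero $f\in H$ *$\theta$-central* if

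$$y_if(x_i)\ge\theta\rho_i\|f\|\qquad(i=1,\dots,n).$$

When Theorem 1 is applied with $T$ equal to the set of inputs of the exceptional examples, property 3 gives

$$\rho_i\ge r(x_i)\qquad\text{for every regular }(x_i,y_i). \tag{8}$$

**Proposition 2.** *The solution of (6) satisfies $z_i\ge\rho_i/\sqrt{n+\lambda}$. In particular, it is $1/(n+\lambda)$-central.*

*Proof.* Let $q$ attain $\rho_i$. By (7),

$$\frac{\rho_i}{z_i}\le\sum_j\frac{y_jq(x_j)}{z_j}=\langle f,q\rangle\le\sqrt{n+\lambda}.\qquad\blacksquare$$

The same proof shows that the minimizer of $\frac12\|f\|^2-\sum_i\ln(y_if(x_i))$ is $1/n$-central. This is a form of the analytic center machine [20]. Centers of the version space were also advocated in [11].

## 4 Error bounds

Let $\mathcal D$ be a Borel distribution on $\mathbb R^d\times\{\pm1\}$, and let the examples be drawn independently from it. Our only assumption on $\mathcal D$ is that samples are almost surely separable. Equivalently, each atom of the input distribution has a deterministic label. No classifier could interpolate all samples otherwise.

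Write $Q(f)=\Pr(yf(x)\le0)$, and let $L^*$ be the Bayes error. Let $\epsilon(g,R)$ be the probability of an exceptional example. We have

$$\inf_{g,R}\epsilon(g,R)=L^*. \tag{9}$$

To see this, note first that $\epsilon(g,R)\ge Q(g)\ge L^*$. Conversely, choose compact subsets $A_+$ and $A_-$ of the two Bayes regions with total probability close to one, and a ball of radius $R$ that contains them. The Weierstrass theorem gives a polynomial $p$ with $\pm p\ge e^{R^2/2}$ on $A_\pm$. Take $g=e^{-|\cdot|^2/2}p$.

### 4.1 A leave-one-out bound

Fix a separable sample with $n\ge2$, and let $(f,\gamma)$ solve (6). On pairs $(h,c)\in H\times\mathbb R$, define

$$t_0=\frac c\gamma,\qquad t_j=\frac{y_jh(x_j)-c}{z_j}\quad(1\le j\le n).$$

The Hessian of (6) at the solution is the quadratic form

$$M(h,c)=\|h\|^2+\lambda t_0^2+\sum_{j=1}^nt_j^2.$$

The *leverage* of example $i$ is $\ell_i=\sup_{(h,c)\ne0}t_i^2/M(h,c)$. We call $i$ a *leave-one-out error* if the solution $(f',\gamma')$ computed without that example, with the same $\lambda$, has $y_if'(x_i)\le0$.

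It is known from cutting plane methods that a constraint of small leverage can be dropped safely [2]. We prove the form of this fact that we need.

**Lemma 2.** *If $i$ is a leave-one-out error, then $\ell_i\ge1/4$.*

*Proof.* Take $(h,c)=(f'-f,\gamma'-\gamma)$. Then $\gamma'=\gamma(1+t_0)$ and $y_jf'(x_j)-\gamma'=z_j(1+t_j)$. Hence $t_j>-1$ for $j\ne i$, and $u=-t_i>1$.

The derivatives of the two objectives in the direction $(h,c)$ vanish at their respective minimizers. Subtracting these two equations gives

$$\|h\|^2+\lambda\frac{t_0^2}{1+t_0}+\sum_{j\ge1,\ j\ne i}\frac{t_j^2}{1+t_j}=u.$$

We have $\lambda\ge1$, and $t^2/(1+t)\ge t-1$ for $t>-1$. Therefore $1+t_j\le u+2$ for all $j\ne i$, including $j=0$. It follows that

$$M(h,c)\le u^2+(u+2)u\le4u^2=4t_i^2.\qquad\blacksquare$$

**Theorem 2.** *Consider any separable sample of size $n\ge2$, any $\lambda\ge1$, and any reference classifier $(g,R)$. Let $m$ be the number of exceptional examples, and put $k=\kappa(3(n+\lambda)\|g\|)$. The number of leave-one-out errors of (6) is at most*

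$$44\cdot2^dm+8(d+1)^dk^d+8.$$

*Proof.* Apply Theorem 1 to the exceptional inputs, with $\eta=1/(n+\lambda)$. For an exceptional example, $\operatorname{dist}(K_{x_i},V)=0$. For a regular example, (8) and Proposition 2 give

$$\frac{\operatorname{dist}(K_{x_i},V)^2}{z_i^2}\le\eta^2(n+\lambda)\le\frac1n. \tag{10}$$

Give $H\times\mathbb R$ the inner product defined by $M$. The closed subspace $W=V^\perp\times\{0\}$, where $V^\perp$ is taken in $H$, has codimension $\dim V+1$. Choose an $M$-orthonormal basis of $W$, and extend it to an $M$-orthonormal basis $(b_s)$ of the whole space. Then $\ell_i=\sum_st_i(b_s)^2$.

Each basis vector outside $W$ contributes at most one to $\sum_i\ell_i$, because $\sum_{i\ge1}t_i^2\le M$. The vectors in $W$ contribute to $\ell_i$ the squared norm of the restriction of $t_i$ to $W$. Since $M(h,0)\ge\|h\|^2$, this is at most the left side of (10). Thus

$$\sum_i\ell_i\le D(m,k)+2.$$

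Lemma 2 completes the proof. ∎

**Corollary 1.** *For all $n\ge1$, $\lambda\ge1$ and $(g,R)$, with $k=\kappa(3(n+1+\lambda)\|g\|)$,*

$$\mathbb E\,Q(f_{n,\lambda})\le44\cdot2^d\,\epsilon(g,R)+\frac{8(d+1)^dk^d+8}{n+1}. \tag{11}$$

*If $\lambda_n\ge1$ and $\ln\lambda_n=o(n^{1/d})$, then*

$$\limsup_{n\to\infty}\mathbb E\,Q(f_{n,\lambda_n})\le44\cdot2^d\,L^*. \tag{12}$$

*In particular, the expected error tends to zero whenever $y$ is a measurable function of $x$.*

*Proof.* By exchangeability, the left side of (11) is the expected fraction of leave-one-out errors in a sample of size $n+1$. In such a sample, $\mathbb Em=(n+1)\epsilon(g,R)$. This proves (11). For fixed $(g,R)$, (3) gives $k^d=o(n)$. Now (12) follows from (9). ∎

By Proposition 1, (12) applies to solutions within relative distance $\exp(-n^{b})$ of the exact SVM, for any fixed $0<b<1/d$. It also applies when $\lambda=1$, so no parameter has to be tuned to the noise.

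Theorem 2 has no counterpart for mistakes in an arbitrary order, in contrast to the bound of [22]. Start with a negative example at the origin. Every continuous interpolant is negative near the origin, so in each later round we can present a positive example in the unit ball that it misclassifies. Yet $m=1$ for $g=e^{1/2}K_0$ and $R=1$.

### 4.2 Central classifiers and the posterior distribution

At the cost of a logarithmic factor, we can dispense with the particular objective (6). Define $\psi(t)=t\ln(e/t)$ for $0<t\le1$, with $\psi(0)=0$ and $\psi(t)=1$ for $t>1$.

The *noise-free posterior* is the law of the centered Gaussian process $F$ with covariance $K$, conditioned on $y_iF(x_i)>0$ for all $i$. This model is misspecified when the labels are noisy.

**Theorem 3.** *Fix $n\ge2$, $(g,R)$ and $0<\delta<1$. Let $m$ be the number of exceptional examples in the sample, and set*

$$\Delta(k)=\psi\Big(\frac{D(m,k)}n\Big)+\frac{\ln(2/\delta)}n.$$

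*There is an absolute constant $C$ such that each of the following holds with probability at least $1-\delta$.*

*(a) For a given $0<\theta\le1$, every $\theta$-central $f$ satisfies*

$$Q(f)\le\epsilon(g,R)+C\Delta\big(\kappa(12\|g\|/\theta)\big).$$

*(b) The noise-free posterior satisfies*

$$\mathbb E_F\,Q(F)\le\epsilon(g,R)+C\Delta\big(\kappa(12n^5\|g\|)\big).$$

*Proof.* In (a), take $\eta=\theta/4$. In (b), take $\theta=n^{-3}$ and $\eta=n^{-5}/4$. Condition on the positions and the values of the exceptional examples, and apply Theorem 1 to their inputs. This fixes $V$ and $r$. The other $N=n-m$ examples are independent draws from $\mathcal D$ conditioned on being regular.

We may assume that $D(m,k)<n/4$, since otherwise the bounds are trivial. For $v\in V$, put

$$S_v=\{(x,y)\text{ regular}:\ yv(x)\le\theta r(x)/2\}.$$

These sets are defined by the signs of functions in a linear space of dimension at most $D'=D(m,k)+1$. Hence their VC dimension is at most $D'$ [8]. We have $N\ge n/2\ge D'$. By the standard bound of [6], with probability at least $1-\delta$, every $S_v$ that contains no sample point has probability at most

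$$\frac2N\Big(D'\log_2\frac{2eN}{D'}+\log_2\frac2\delta\Big)=O(\Delta(k)). \tag{13}$$

We work on this event.

(a) Normalize $f$ to unit norm, and let $v$ be its projection onto $V$. At a regular example, $|f(x)-v(x)|\le\theta r(x)/4$. By (8), each regular sample point has

$$y_iv(x_i)\ge\tfrac34\theta\rho_i>\tfrac12\theta r(x_i).$$

So $S_v$ contains no sample point. It does contain every regular example with $yf(x)\le0$. Now apply (13).

(b) Write $F(x)=\xi(K_x)$, where $\xi$ is the isonormal Gaussian process on $H$. Let $\mathcal C$ be the event on which we condition. For a unit vector $h\in H$, the restriction of $\xi$ to the span of $h,K_{x_1},\dots,K_{x_n}$ is a standard Gaussian vector. The event $\mathcal C$ depends only on its direction, so conditioning does not change the law of its length. Hence

$$\mathbb E[\xi(h)^2\mid\mathcal C]\le n+1. \tag{14}$$

Let the unit vector $q$ attain $\rho_i$. If $F-\theta q$ has the correct sign at all sample points, then so does $F$, and $y_iF(x_i)>\theta\rho_i$. The formula for a shifted Gaussian density and (14) therefore give

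$$\Pr\big(y_iF(x_i)>\theta\rho_i\mid\mathcal C\big)\ge\mathbb E\big[e^{-\theta\xi(q)-\theta^2/2}\mid\mathcal C\big]\ge1-\theta\sqrt{n+1}-\theta^2/2.$$

With posterior probability at least $1-2/n$, we thus have $y_iF(x_i)>\theta\rho_i$ for all $i$.

Let $v=\sum_s\xi(\phi_s)\phi_s$, where $(\phi_s)$ is an orthonormal basis of $V$. Then $F(x)-v(x)$ is the value of $\xi$ on the projection of $K_x$ onto $V^\perp$. By (14) and property 2, for each $|x|\le R$,

$$\Pr\big(|F(x)-v(x)|>\theta r(x)/4\mid\mathcal C\big)\le(n+1)/n^4.$$

Apply this to the regular sample points and to a regular test point, and argue as in (a). The failure probabilities sum to at most $4/n$, which is absorbed into $C\Delta(k)$. ∎

**Corollary 2.** *Fix a sequence $\theta_n$ with $\ln(1/\theta_n)=o(n^{1/d})$. Almost surely, every sequence of $\theta_n$-central classifiers $f_n$ satisfies*

$$\limsup_{n\to\infty}Q(f_n)\le L^*+C\psi(11\cdot2^dL^*).$$

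*The same bound holds for $\mathbb E_F\,Q(F)$ under the noise-free posterior.*

*Proof.* Take $\delta=n^{-2}$ and use the Borel–Cantelli lemma. For fixed $(g,R)$, we have $m/n\to\epsilon(g,R)$ almost surely, and $k^d=o(n)$. Apply this along a sequence of reference classifiers that approaches the infimum in (9). ∎

## 5 The exact maximum margin solution

Since $f_{n,\lambda}/\gamma\to w_n$ as $\lambda\to\infty$, one might expect that $\lambda$ can be removed from (11). This is false.

**Theorem 4.** *Let $d\ge2$. There is an absolute constant $c>0$ such that, for every large $n$, there is a distribution on the unit ball with deterministic labels for which*

$$\epsilon(e^{1/2}K_0,1)=\frac4n\qquad\text{and}\qquad\mathbb E\,Q(w_n)\ge\frac c{\ln n}.$$

On this distribution, (11) gives $\mathbb E\,Q(f_{n,\lambda})=O_d\big((\ln(n+\lambda))^d/n\big)$ for every $\lambda\ge1$.

It suffices to treat $d=2$, since the example can be placed in a coordinate plane. We work in $\mathcal F_1$, and write $\nu$ for the uniform distribution on the unit circle. The proof uses a limiting problem. For a finite subset $A$ of the circle, let $F_A$ be the function of least norm that satisfies

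$$F(0)=0,\quad\nabla F(0)=0,\quad\partial_1^2F(0)\le-1,\quad\partial_2^2F(0)\le-1,\quad F\ge0\text{ on }A. \tag{15}$$

The functionals in (15) are linearly independent, by polynomial interpolation. In particular, the problem is feasible.

**Lemma 3.** *Let $A$ consist of $N-1$ independent points from $\nu$, and let $x$ be one more. For large $N$,*

$$\Pr(F_A(x)<0)\ge c'/\ln N,$$

*where $c'>0$ is an absolute constant.*

*Proof.* We first show that $F_A$ is very close to a fixed function when $A$ has no large gaps. We then show that this requires many support vectors.

We have

$$\int E^1_u(x)\,d\nu(u)=1+\frac{|x|^2}4+\chi(x),\qquad\chi(x)=\sum_{j\ge2}\frac{|x|^{2j}}{4^j(j!)^2}.$$

Choose $\beta>0$ so that $F_\circ=-|x|^2/2+\beta\chi$ vanishes on the circle. Then $F_\circ$ satisfies (15) for every $A$. For all $W\in\mathcal F_1$,

$$\langle F_\circ,W\rangle=\beta\int W\,d\nu-\beta W(0)-\Big(\frac12+\frac\beta4\Big)(\partial_1^2+\partial_2^2)W(0). \tag{16}$$

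Put $U=F_A-F_\circ$. Then $U\ge0$ on $A$, $U(0)=0$, and $(\partial_1^2+\partial_2^2)U(0)\le0$. By (5) and (16),

$$\|U\|_1^2\le-\langle F_\circ,U\rangle\le-\beta\int U\,d\nu. \tag{17}$$

Suppose that the circle is divided into arcs of length at most $1/(2k)$, each of which meets $A$. We use a standard argument from positive quadrature; see, for example, [16]. Let $p$ be a trigonometric polynomial of degree less than $k$ that is nonnegative on $A$. On each arc, the negative part $p_-$ is bounded by the variation of $p$ over the arc. Bernstein's inequality $\int|p'|\,d\nu\le k\int|p|\,d\nu$ then gives

$$\int p_-\,d\nu\le\frac1{2k}\int|p'|\,d\nu\le\frac12\int|p|\,d\nu.$$

Hence $\int p\,d\nu\ge0$.

By (2), on the circle $U$ differs from its part $U_k$ of degree less than $k$ by at most $t=\|U\|_1(e/k)^{k/2}$. Taking $p=U_k+t$ gives $\int U\,d\nu\ge-2t$. From (17) we obtain

$$\|U\|_1\le2\beta(e/k)^{k/2}. \tag{18}$$

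The KKT conditions express $F_A$ as a polynomial of degree at most two plus $\sum_{u\in S}\alpha_uE^1_u$, with $S\subset A$ and all $\alpha_u>0$. Let $s=|S|$, and define

$$W(x)=|x|^4\prod_{u\in S}|x-u|^2.$$

Then $\langle F_A,W\rangle=0$. Since $\int\ln|x-u|\,d\nu(x)=0$ for $u$ on the circle, Jensen's inequality gives $\int W\,d\nu\ge1$. So $\langle F_\circ,W\rangle\ge\beta$ by (16), and therefore $\beta\le\|U\|_1\|W\|_1$.

The absolute values of the coefficients of $W$ sum to at most $4\cdot6^s$. By (1), $\|W\|_1\le4\cdot6^s(2s+4)^{s+2}$. Together with (18), this yields

$$1\le8\cdot6^s(2s+4)^{s+2}(e/k)^{k/2}.$$

For large $k$, it follows that $s>k/4$.

Every $u\in S$ satisfies $F_{A\setminus\{u\}}(u)<0$. Otherwise $F_{A\setminus\{u\}}=F_A$, and $F_A$ would have a second expansion that omits $u$. This contradicts linear independence.

Now draw $N$ points, and divide the circle into $\lfloor N/(2\ln N)\rfloor$ equal arcs. With probability at least $1-1/N$, every arc is hit. We can then take $k$ of order $N/\ln N$. By exchangeability, as in the sampling lemma of [9], the probability in the statement is at least $\mathbb Es/N$, where $s$ is computed for these $N$ points. This proves the lemma. ∎

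We next obtain (15) as a limit of ordinary SVM problems. Let $e_1,e_2$ be the coordinate vectors. For $0<h<1$, label the origin $+1$ and label the four points $\pm he_1,\pm he_2$ with $-1$. We call these the five *special* examples.

**Lemma 4.** *Fix a finite subset $A$ of the circle, labeled $+1$. Let $F^h\in\mathcal F_1$ correspond to the SVM on $A$ and the five special examples. Then $(h^2/4)F^h\to F_A$ pointwise as $h\to0$.*

*Proof.* The function $\widehat F^h=(h^2/4)F^h$ has least norm subject to

$$F(0)\ge\frac{h^2}4,\qquad F(\pm he_j)\le-\frac{h^2}4e^{h^2/2},\qquad F\ge\frac{h^2}4e^{1/2}\text{ on }A. \tag{19}$$

The map $x\mapsto E^1_x$ is smooth. Hence the functionals

$$L_j^hF=\frac{F(he_j)-F(-he_j)}{2h},\qquad M_j^hF=\frac{F(he_j)+F(-he_j)-2F(0)}{h^2}$$

converge in norm to $F\mapsto\partial_jF(0)$ and $F\mapsto\partial_j^2F(0)$. The limiting functionals, together with the evaluations at $0$ and on $A$, are linearly independent. We can therefore choose functions $G^h$ that converge to $F_A$ in norm and satisfy

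$$G^h(0)=\frac{h^2}4,\qquad L_j^hG^h=0,\qquad M_j^hG^h=\min\Big\{\partial_j^2F_A(0),\ -\frac{1+e^{h^2/2}}2\Big\},$$

as well as $G^h=F_A+h^2e^{1/2}/4$ on $A$. These functions satisfy (19). Thus $\limsup_{h\to0}\|\widehat F^h\|_1\le\|F_A\|_1$.

Let $F$ be a weak limit point of $\widehat F^h$. The first two conditions in (19) give $F(0)=0$. They also give

$$\frac{\widehat F^h(\pm he_j)-\widehat F^h(0)}h\le0,\qquad M_j^h\widehat F^h\le-1.$$

In the limit, $\nabla F(0)=0$ and $\partial_j^2F(0)\le-1$. Also $F\ge0$ on $A$. So $F$ satisfies (15) and has norm at most $\|F_A\|_1$, which forces $F=F_A$. Weak convergence implies pointwise convergence. ∎

*Proof of Theorem 4.* Give each special example probability $1/n$. Spread the remaining probability uniformly over the circle, with label $+1$. For $g=e^{1/2}K_0$ and $R=1$, exactly the four negative examples are exceptional.

With probability tending to $e^{-5}$, each special example occurs exactly once in the sample. On this event, the other $n-5$ inputs form an independent uniform sample $A$ from the circle. By Lemma 4, a test point on the circle with $F_A(x)<0$ is misclassified for all small $h$. Fatou's lemma and Lemma 3 give

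$$\liminf_{h\to0}\mathbb E\,Q(w_n)\ge\frac{c''}{\ln n}$$

for large $n$, with an absolute constant $c''>0$. It remains to choose $h$ small enough, depending on $n$. ∎

## 6 Summary

We have shown that the damage that wrong labels do to an interpolating Gaussian kernel classifier can be bounded in terms of their number, regardless of their positions. For the barrier formulation of the separable SVM, this gives a deterministic leave-one-out bound and a Cover–Hart inequality for every distribution whose samples are separable. Up to a logarithmic factor, it also covers all sufficiently central interpolants and the noise-free Gaussian process posterior. The main tool is Lemma 1, which removes any need to control the norm of the interpolant.

The exact maximum margin solution does not satisfy the same finite sample bound. The distribution in Theorem 4 depends on $n$, and the lower bound tends to zero. We have therefore not decided whether the exact solution satisfies an asymptotic inequality like (12) for every fixed distribution. We have also not determined whether the factor $2^d$ is necessary.
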